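# A Short Proof of R-Linear Convergence for the Generalized Structured Diagonal Algorithm With Positive Definite Updates on Strongly Convex Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Yahaya *et al.* (IEEE Access, 2022) state that their generalized structured diagonal algorithm for nonlinear least squares converges R-linearly. We give a short, self-contained proof under the conditions on which their analysis rests: the objective is strongly convex on a convex level set, the diagonal matrices remain positive definite, and the Davidon–Fletcher–Powell (DFP) type weight is used only when it passes their denominator test. The proof turns on one observation. If a gradient component is large compared with the step, the corresponding diagonal entry drops by at least 1/2, and a bounded positive entry cannot do so many times in a row. No uniform lower bound on the entries is needed. Two examples show that positive definiteness cannot be omitted and that the uniform lower bound used in the original proof is false.

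**INDEX TERMS** Nonlinear least squares, quasi-Newton, diagonal updating, R-linear convergence, coordinate descent.

## I. INTRODUCTION

This article concerns a diagonal quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2, \tag{1}$$

where $r:\mathbb R^n\to\mathbb R^m$ is smooth and has Jacobian $J$. The gradient and Hessian of $f$ are

$$g=J^Tr,\qquad \nabla^2f=J^TJ+\sum_{i=1}^m r^i\,\nabla^2r^i. \tag{2}$$

In large data-fitting and estimation problems the Hessian is expensive to store, which makes diagonal approximations attractive.

Such approximations are often built on the weak secant equation of Dennis and Wolkowicz [2]. Andrei [3] added a trace term to the least-change problem that defines the update, and Enshaei *et al.* [4] used a weighted Frobenius norm. Yahaya *et al.* developed updates of this type for (1) in [5], and then the weighted version called the generalized structured diagonal algorithm (GSDA) in [1]. The main result of [1], its Theorem 1, asserts that GSDA converges R-linearly.

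The proof in [1] follows the pattern of Byrd, Nocedal and Yuan [6]. It combines two-sided estimates of a curvature term and of the step length, a trace recursion, a uniform positive lower bound on the diagonal entries, and an estimate for a product of cosines. We know of no other proof. Much of this machinery is unnecessary for methods whose entries stay in a fixed positive interval, such as those of Awwal *et al.* [7] and Li and Yuan [8, Theorem 4.2]. That shortcut is unavailable for GSDA, because the lower bound claimed in [1, Lemma 4] is false.

We instead treat GSDA like a coordinate descent method that attends to every coordinate within a bounded number of iterations. Deriving a linear rate from such a property is a classical idea; see Luo and Tseng [9] and Tseng and Yun [10]. There the property is imposed by the rule that selects coordinates. The new point here is that positivity of the GSDA update forces it.

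The contributions are as follows:

1) We prove all conclusions of [1, Theorem 1] from two short lemmas, for every positive diagonal initial matrix, for both weights, and with switching between weights allowed. We work under the conditions used in [1]: strong convexity on a convex level set, positive definite updates, and the denominator test for the DFP-type weight.
2) We show that the theorem is false if positive definiteness is omitted, and that the entries can tend to zero even when it holds.

Section II recalls the algorithm, Section III contains the proof, and Section IV gives the two examples. Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. A superscript $i$ denotes a component, and $g_k=g(x_k)$, with the same convention for $f$, $r$ and $J$.

## II. DESIGN AND STATEMENT OF THE ALGORITHM

The algorithm in this section is that of [1]. Put $s_k=x_{k+1}-x_k$ and

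$$\gamma_k=\|J_{k+1}s_k\|^2+r_{k+1}^T(J_{k+1}-J_k)s_k. \tag{3}$$

Given $B_k=\operatorname{diag}(b_k^i)$, a weight $W_k=\operatorname{diag}(w_k^i)$ and $\nu_2\in(0,1)$, the update [1, (18) and (22)] is

$$b_{k+1}^i=\nu_2b_k^i+c_k^i,\qquad c_k^i=\big[\lambda_k(s_k^i)^2-1\big](w_k^i)^2, \tag{4}$$

where

$$\lambda_k=\frac{\|W_ks_k\|^2-s_k^TB_ks_k+\gamma_k}{\sum_i(s_k^i)^4(w_k^i)^2}. \tag{5}$$

Multiplying (4) by $(s_k^i)^2$ and summing over $i$ gives

$$s_k^TB_{k+1}s_k+(1-\nu_2)\,s_k^TB_ks_k=\gamma_k. \tag{6}$$

Two weights are available:

1) **Identity weight:** $W_k=I$.
2) **DFP-type weight:** $W_k=B_k$, admitted when, for a fixed $\nu_1\in(0,1)$,

$$\sum_i(s_k^i)^4(w_k^i)^2\ \ge\ \nu_1\|s_k\|^2\|W_ks_k\|^2. \tag{7}$$

The test (7) is imposed after equation (20) of [1], and the analysis there uses it at every iteration. No fallback is specified for a failed test. We allow any admissible weight at each iteration, so $W_k=I$ can serve as the fallback.

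**Algorithm 1** GSDA [1]

**Input:** $x_0\in\mathbb R^n$, a positive definite diagonal $B_0$, and $\nu_1,\nu_2,\varsigma\in(0,1)$. Set $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2:** Let $\alpha_k$ be the first $\alpha$ among $1,\frac12,\frac14,\dots$ such that

$$f(x_k+\alpha d_k)\le f_k+\varsigma\alpha\,g_k^Td_k. \tag{8}$$

**Step 3:** Put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4:** Choose an admissible $W_k$, compute $B_{k+1}$ by (4), increase $k$ by one and return to Step 1.

If the algorithm stops, we extend $\{x_k\}$ as a constant sequence. A positive stopping tolerance would only truncate the run.

*Remark 1:* Section II of [1] requires, just before its Lemma 1, that

$$B_k\ \text{is positive definite for every }k. \tag{PD}$$

The printed theorem mentions this only for $B_0$. We state (PD) as a hypothesis because it is not automatic, and the theorem is false without it (Section IV-A). The modified direction suggested for implementations in [1, Remark 2] lies outside both that theorem and ours.

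## III. CONVERGENCE ANALYSIS

*Assumption 1: The residual $r$ is twice continuously differentiable, and the level set $\chi=\{x:f(x)\le f(x_0)\}$ is convex.*

*Assumption 2: There are constants $0<N_1\le N_2$ with $N_1I\preceq\nabla^2f(x)\preceq N_2I$ for all $x\in\chi$.*

Convexity of $\chi$ is used tacitly in [1], for instance in its inequality (29). Without it the minimizer need not be unique, as $r(x)=x^2-1$ with $x_0$ near $1$ shows.

We first record the standard consequences. For $x,y\in\chi$, Taylor's formula gives $\|g(y)-g(x)\|\le N_2\|y-x\|$ and

$$\tfrac{N_1}{2}\|y-x\|^2\le f(y)-f(x)-g(x)^T(y-x)\le\tfrac{N_2}{2}\|y-x\|^2. \tag{9}$$

Taking $x=x_0$ shows that the closed set $\chi$ is bounded, so $f$ has a global minimizer $x^*$. Using the left inequality first with $x=x^*$ and then with $y=x^*$, we obtain

$$\tfrac{N_1}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2N_1}\qquad(x\in\chi). \tag{10}$$

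In particular, $x^*$ is unique.

Under (PD) each $d_k$ is a descent direction. Hence the line search terminates, $f_{k+1}<f_k$, and the iterates stay in $\chi$. On this compact convex set, $r$ and $J$ are bounded and $J$ is Lipschitz continuous. By (3), there is therefore a constant $L>0$ with

$$\gamma_k\le L\|s_k\|^2. \tag{11}$$

The first lemma is the usual Armijo estimate, with (6) taking care of unit steps.

*Lemma 1: Let Assumptions 1 and 2 and (PD) hold, and put $M=\max\{1,\ L/(1-\nu_2),\ N_2/(1-\varsigma)\}$. Then at every iteration*

$$\tfrac{N_1}{2}\|s_k\|^2\ \le\ -g_k^Ts_k\ =\ \sum_i|g_k^is_k^i|\ \le\ M\|s_k\|^2. \tag{12}$$

*Proof:* The first inequality follows from (9) and $f_{k+1}\le f_k$. The equality holds because $s_k^i=-\alpha_kg_k^i/b_k^i$ with $b_k^i>0$.

If $\alpha_k=1$, then (6), (PD) and (11) give

$$-g_k^Ts_k=s_k^TB_ks_k\le\frac{L}{1-\nu_2}\|s_k\|^2.$$

If $\alpha_k<1$, the line search accepted $x_k+s_k$ and rejected $x_k+2s_k$. By continuity, $f(x_k+ts_k)=f_k+\varsigma t\,g_k^Ts_k$ for some $t\in[1,2)$. This point lies in $\chi$, so (9) gives

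$$(1-\varsigma)(-g_k^Ts_k)\le\tfrac{t}{2}N_2\|s_k\|^2\le N_2\|s_k\|^2.\qquad\square$$

The second lemma shows that no gradient component stays large, relative to the step, for long.

*Lemma 2: Let Assumptions 1 and 2 and (PD) hold. There are a constant $P\ge N_2$ and an integer $T\ge1$ such that, for each coordinate $i$, any $T$ consecutive iterations include an iteration $j$ with*

$$|g_j^i|\le P\|s_j\|. \tag{13}$$

*Proof:* Decreasing $\nu_1$ preserves (7), so we may assume $\nu_1\le1/n$. By the Cauchy–Schwarz inequality, (7) then holds for $W_k=I$ too, and hence at every iteration. Put

$$R=\frac{M}{\sqrt{\nu_1}},\qquad K=\frac{R^2+L}{\nu_1},\qquad P=M\sqrt{2K},$$

so that $P\ge R\ge M\ge\max\{1,N_2\}$. We omit the index $k$ when considering a single iteration.

*The entries are bounded above.* If $W=B$, then $Ws=-\alpha g$, and (7) and (12) give

$$\nu_1\|s\|^2\|g\|^2\le\sum_i(g^is^i)^2\le M^2\|s\|^4.$$

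Thus

$$W=B\quad\Longrightarrow\quad\|Ws\|\le\|g\|\le R\|s\|. \tag{14}$$

The bound $\|Ws\|\le R\|s\|$ also holds for $W=I$. For either weight, (5), (7) and (11) now yield $\lambda\le K/\|Ws\|^2$, and so

$$c^i\le K\,\frac{(w^is^i)^2}{\|Ws\|^2}-(w^i)^2\le K. \tag{15}$$

By induction in (4), every $b_k^i$ is at most $\Delta=\max\{\|B_0\|,\ K/(1-\nu_2)\}$.

*An entry drops whenever (13) fails.* Suppose that $|g^i|>P\|s\|$. Then $W=I$ by (14), and (12) gives

$$|s^i|\le\frac{M\|s\|^2}{|g^i|}\le\frac{\|s\|}{\sqrt{2K}}.$$

Hence $c^i\le-\frac12$ by (15), and so $b_{k+1}^i\le b_k^i-\frac12$. Since the entry always lies in $(0,\Delta]$, this cannot happen $T=\lceil2\Delta\rceil$ times in a row. $\square$

We can now prove the convergence theorem.

*Theorem 1: Let Assumptions 1 and 2 hold. Let Algorithm 1 be run from any positive definite diagonal $B_0$, with any admissible weights, and suppose that (PD) holds. Then there is $\nu_3\in[0,1)$ such that*

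$$f(x_{k+1})-f(x^*)\le\nu_3^{\,k+1}\big(f(x_0)-f(x^*)\big)\qquad(k\ge0). \tag{16}$$

*Moreover, $x_k\to x^*$ R-linearly and $\sum_{k=0}^\infty\|x_k-x^*\|<\infty$.*

*Proof:* Write $e_k=f_k-f(x^*)$. We may assume $e_0>0$. By (8) and (12),

$$e_l-e_{l+1}\ge\tfrac12\varsigma N_1\|s_l\|^2. \tag{17}$$

Fix $k$ with $e_{k+T}>0$, so that iterations $k,\dots,k+T-1$ are all performed. For each $i$, take the index $j$ that Lemma 2 provides in this range. Then

$$|g_k^i|\le|g_j^i|+N_2\|x_j-x_k\|\le P\sum_{l=k}^{k+T-1}\|s_l\|.$$

Square this and sum over $i$. With (10), the Cauchy–Schwarz inequality and (17), we get

$$2N_1e_k\le\|g_k\|^2\le nTP^2\sum_{l=k}^{k+T-1}\|s_l\|^2\le\frac{2nTP^2}{\varsigma N_1}\,(e_k-e_{k+T}).$$

Therefore

$$e_{k+T}\le\rho\,e_k,\qquad\rho=1-\frac{\varsigma N_1^2}{nTP^2}\in(0,1),$$

and this is trivially true when $e_{k+T}=0$.

Put $\nu_3=\max\{\rho,\ e_1/e_0\}^{1/T}<1$. Since $e_k$ is nonincreasing,

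$$e_{k+1}\le\rho^{\lfloor k/T\rfloor}e_1\le\nu_3^{\,T(\lfloor k/T\rfloor+1)}e_0\le\nu_3^{\,k+1}e_0,$$

which is (16). Finally, (10) gives $\|x_k-x^*\|\le(2e_0/N_1)^{1/2}\nu_3^{\,k/2}$, which proves the remaining claims. $\square$

*Remark 2:* The statement printed in [1] has $f(x_{k+1})-f(x_k)$ on the left of (16). That version follows because $f(x_k)\ge f(x^*)$. The estimate (16) is the one that the proof in [1] aims at.

*Remark 3:* The bound (11), the backtracking estimate, and the use of (7) and $\nu_2<1$ to bound the entries from above have counterparts in Lemmas 2–4 of [1]. However, the constants $\sigma_1$ and $\beta_3$ in the upper bound of [1] presuppose bounds on $W_k$ and $B_k$. The implication (14), together with discarding the negative term in (5), avoids this circularity.

## IV. EXAMPLES

Both examples work for all $\nu_1,\nu_2,\varsigma\in(0,1)$.

### A. POSITIVE DEFINITENESS CANNOT BE OMITTED

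It is known that least-change diagonal updates can lose positive definiteness; see, for example, [11, Section 4]. In GSDA this can destroy convergence to the minimizer.

Let $n=m=1$, $x_0=1$ and $B_0=1$. Fix a smooth, odd, nondecreasing function $\phi$ that equals $x$ on $[-2,2]$ and is constant on $[3,\infty)$. For $0<\epsilon<1-\nu_2$, let

$$r=a\phi,\qquad a^2=1-\nu_2-\epsilon.$$

Then $\chi=[-1,1]$ and $f''=a^2$ on $\chi$, so Assumptions 1 and 2 hold.

The first step gives $x_1=1-\alpha_0a^2\in[\nu_2,1)$ and $\gamma_0=a^2s_0^2$. By (6), $B_1=-\epsilon$ for either weight. As $\epsilon\to0$, both $d_1=a^2x_1/\epsilon$ and $g_1d_1=a^4x_1^2/\epsilon$ tend to $+\infty$, whereas $f\le\phi(3)^2/2$ everywhere.

For small $\epsilon$, the test (8) therefore accepts the unit step, and $x_2>3$. Since $g_2=0$, the algorithm stops at a point with $f(x_2)>f(x_0)$.

### B. THE ENTRIES NEED NOT STAY AWAY FROM ZERO

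Let $n=m=2$, $r(x)=x$, $x_0=(1,0)^T$ and $W_k=B_k=\operatorname{diag}(u_k,v_k)$, with $u_0=1/(2-\nu_2)$ and $v_0=\nu_2/2$. All steps lie on the first axis, so (7) holds. Since $\gamma_k=\|s_k\|^2$, the update (4) reads

$$u_{k+1}=1-(1-\nu_2)u_k,\qquad v_{k+1}=v_k(\nu_2-v_k).$$

Thus $u_k=u_0$ and $0<v_{k+1}<\nu_2v_k$ for all $k$. The run is infinite, because $x_{k+1}=\big(1-\alpha_k(2-\nu_2)\big)x_k$ and $2-\nu_2$ is not a power of two.

All hypotheses of Theorem 1 hold, yet $v_k\to0$ and the condition number of $B_k$ tends to infinity. This contradicts the last assertion of [1, Lemma 4]. It also shows that Theorem 1 cannot be proved by establishing uniform two-sided bounds on $B_k$.

## V. CONCLUSION

We have proved that GSDA converges R-linearly when the objective is strongly convex on a convex level set, the updates remain positive definite, and the DFP-type weight is subject to its denominator test. With that weight, the test bounds the whole gradient by a multiple of the step. With the identity weight, the term $-1$ in the update forces such a bound for each component at least once in every $T$ iterations. A standard coordinate descent estimate then gives the rate. The argument needs no products of cosines, no lower estimate of $\gamma_k$, and no uniform lower bound on $B_k$.
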